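\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of the Error Bound for\\ Weighted Change Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Text written jointly by a human and a large language model (LLM) can be
segmented by locating changes in the mean of a sequence of detection scores.
Li, Zhu, Li and Shi showed that a weighted narrowest-over-threshold algorithm
finds the number of changes and locates each at the optimal rate. We give a
short, self-contained proof of their theorem, for the same algorithm and with
explicit constants. It uses one noise event and one lemma. The lemma allows a
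second change point near the edge of an interval and treats it as noise. As a
result, it proves at once that an estimate is accurate, that no change is
reported twice, and that the recursion stops. It also makes the original
assumption on the largest weight unnecessary.
\end{abstract}

\section{Introduction}

When a document alternates between human and LLM authorship, the mean of a
sentence-level detection score changes at each transition. These scores have
unequal variances, since short sentences carry less evidence than long ones.
\citet{li2026} therefore combine an inverse-variance weighted CUSUM statistic
with the narrowest-over-threshold (NOT) search of \citet{baranowski2019}, and
call the resulting algorithm WCP. Their main result
\citep[Theorem~2]{li2026} states that WCP recovers the number of transitions,
and bounds the total inverse variance between each transition and its estimate.

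Their proof adapts the five-step analysis of NOT. It computes the population
CUSUM curve, proves a norm identity for differences of contrast vectors, and
expands a difference of squared CUSUM statistics, with a second noise event to
control the cross term. For the isolation of a single change point and for the
recursion, it refers to the arguments of \citet{baranowski2019}.

Our \textbf{contributions} are as follows.
\begin{itemize}[leftmargin=*]
\item We give a \emph{complete proof from a single lemma} of both parts of the
theorem, recursion included. It needs no formula for the population CUSUM curve,
no cross term and no second noise event. It relies on no result from the change
point literature.
\item We obtain a \emph{stronger statement} from the same proof. Under the weaker
of the two signal-to-noise conditions, the largest weight is unrestricted, and
intervals may be ranked either by weight or by length.
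\end{itemize}

\textbf{Literature review}. Two features of our proof come from
\citet{fryzlewicz2014} and \citet{baranowski2019}: the use of a well-placed random
interval around each change, and an induction over calls whose endpoints are
close to true changes. The identity \eqref{eq:anova} below is classical analysis
of variance. \citet{wang2020} analyze $\ell_0$-penalized least squares using the
underlying sum-of-squares formula and the unweighted form of our noise event.
Segments with two changes and short end pieces also occur in their analysis.

The closest work is \citet{tian2026}. They express the population gap between a
true and a displaced split as the cost of merging two blocks, and bound empirical
merge costs uniformly (their Theorem~3.8 and Lemma~3.9). For quadratic loss this
comparison is an instance of \eqref{eq:anova}, so its use for localization in a
NOT-type search precedes the present paper. Their recovery theorem, which treats
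Huber loss, concerns a different algorithm. That algorithm samples intervals in
cumulative weight, imposes a minimum weight on each side of a split, and deletes
a guard region around each estimate to prevent repeated detection. To isolate
changes, they also assume that no weight exceeds $1/24$ of the smallest segment
weight. What we add is Lemma~\ref{lem:key}, which needs neither exact isolation
nor a guard region, and which also serves as the stopping argument.

\section{Preliminaries}\label{sec:prelim}

\textbf{Problem setup}. We observe scores $Y_i=\mu_i+\epsilon_i$ for
$i=1,\dots,N$, where $N\ge2$, $\EE\epsilon_i=0$, and $\epsilon_i$ has sub-Gaussian
parameter $\sigma_i>0$. Write $(s,e]=\{s+1,\dots,e\}$, and say that an integer $t$
is \emph{inside} $(s,e]$ if $s<t<e$. Let $0=\tau_0<\tau_1<\dots<\tau_{K+1}=N$. The
mean is constant on each $(\tau_{j-1},\tau_j]$ and jumps by $\pm\kappa$ at each
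change point $\tau_1,\dots,\tau_K$. For text, $\kappa=|\mu_m-\mu_h|>0$ is the gap
between the expected LLM and human scores.

\textbf{Weighted CUSUM}. Fix weights $w_i>0$. For an interval $U$ and a vector
$\bm x$, let $w(U)=\sum_{i\in U}w_i$ and
$\overline x_U=\sum_{i\in U}w_ix_i/w(U)$. The weighted distance between $s\le t$
is $d(s,t)=d(t,s)=w((s,t])$. For adjacent intervals $U,V$, write $UV$ for their
union and set
\[
W^{\bm x}(U,V)=\sqrt{H(U,V)}\,|\overline x_U-\overline x_V|,
\qquad H(U,V)=\frac{w(U)w(V)}{w(U)+w(V)},
\]
with $W^{\bm x}(U,V)=0$ if one of the intervals is empty. This is a seminorm in
$\bm x$, and
\begin{equation}\label{eq:H}
\tfrac12\min\{w(U),w(V)\}\le H(U,V)\le\min\{w(U),w(V)\}.
\end{equation}
A \emph{best split} of $(u,v]$ is a point $b$ inside it that maximizes
$W^{\bm Y}((u,b],(b,v])$. The interval is \emph{over threshold} if this maximum
exceeds a given $r>0$.

\textbf{The WCP algorithm}. The inputs are $r$, an integer $M$, and a width $B(I)$,
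which is either the cardinality $|I|$ or the weight $w(I)$. The first call is on
$(0,N]$. A call on $(s,e]$ proceeds as follows.
\begin{enumerate}[leftmargin=*]
\item If $e-s<2$, stop. Otherwise draw $M$ intervals uniformly from the
subintervals of $(s,e]$ with at least two elements. All draws are independent,
given the current interval, of one another, of earlier draws and of the data.
\item If no drawn interval is over threshold, stop. Otherwise select one of
smallest width among those over threshold.
\item Report a best split $b$ of the selected interval, and make calls on $(s,b]$
and $(b,e]$.
\end{enumerate}
Ties may be broken in any way. The reported points are
$\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$. This is Algorithm~1 of
\citet{li2026} in half-open notation. The vanilla algorithm, VCP, is the case
$w_i=1$ and $B(I)=|I|$.

\section{Methodology: From three blocks to many change points}\label{sec:method}

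\textbf{One change point}. Let
$\mathrm{RSS}(U)=\sum_{i\in U}w_i(x_i-\overline x_U)^2$. Expanding the squares gives
$W^{\bm x}(U,V)^2=\mathrm{RSS}(UV)-\mathrm{RSS}(U)-\mathrm{RSS}(V)$. Hence, for
consecutive intervals $P,Q,R$, with $Q$ possibly empty,
\begin{equation}\label{eq:anova}
W^{\bm x}(P,QR)^2+W^{\bm x}(Q,R)^2=W^{\bm x}(PQ,R)^2+W^{\bm x}(P,Q)^2,
\end{equation}
because both sides equal
$\mathrm{RSS}(PQR)-\mathrm{RSS}(P)-\mathrm{RSS}(Q)-\mathrm{RSS}(R)$.

Suppose the only change point separates $P$ from $Q$, while a best split separates
$Q$ from $R$. Then \eqref{eq:anova}, applied to the data, gives
$W^{\bm Y}(P,Q)\le W^{\bm Y}(Q,R)$. The right side is pure noise, while the left
side is computed across a true jump. So $P$ or $Q$ has small weight. If the
interval is over threshold, $P$ cannot have small weight. This leaves $Q$, whose
weight is the localization error.

\textbf{Many change points}. Intervals with two changes cause difficulty in two
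places. A call that ought to stop may contain an already reported change near each
of its ends. Also, when single observations are heavy, comparing widths need not
exclude a second change from the selected interval. In both situations the two end
pieces have small weight. We keep the change nearer to the best split. The end
piece beyond the other change is then averaged over at least half of a segment, so
it affects the statistics in \eqref{eq:anova} no more than the noise does. The
argument for one change point therefore covers both situations.

\section{Theory}\label{sec:theory}

\textbf{Non-asymptotic error bounds}. Define
\[
\sigma_{\max}=\max_i\sigma_i,\qquad
\Delta_1=\min_{1\le j\le K+1}(\tau_j-\tau_{j-1}),\qquad
\Delta_2=\min_{1\le j\le K+1}\sum_{i\in(\tau_{j-1},\tau_j]}\sigma_i^{-2}.
\]
Throughout, $\delta\in(0,1)$. When $K=0$, all conditions on $\kappa$ and $M$ are to
be dropped. We have not optimized the constants.

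\begin{theorem}[Error bound for VCP]\label{thm:vcp}
Let the assumptions of Appendix~\ref{sec:asp} hold, and let
$r\ge28\sqrt{\log(N/\delta)}$. Suppose that
\begin{equation}\label{eq:a}
\kappa^2\Delta_1\ge1152\,\sigma_{\max}^2r^2
\qquad\text{and}\qquad M\ge16N^2\Delta_1^{-2}\log(K/\delta).
\end{equation}
Then, with probability at least $1-\delta$, VCP with threshold $\sigma_{\max}r$ has
$\widehat K=K$ and $|\widehat\tau_j-\tau_j|\le\sigma_{\max}^2r^2/(2\kappa^2)$ for
all $j$.
\end{theorem}

This is the equal-weight case of the main theorem.

\begin{theorem}[Error bound for WCP]\label{thm:wcp}
Let the assumptions of Appendix~\ref{sec:asp} hold, and take $w_i=\sigma_i^{-2}$ and
$r\ge28\sqrt{\log(N/\delta)}$. Suppose that either
\begin{enumerate}[label=\textup{(\alph*)}]
\item condition \eqref{eq:a} holds and $B(I)=|I|$; or
\item $\kappa^2\Delta_2\ge1152\,r^2$, $M\ge N^2\log(K/\delta)$, and $B$ is either
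of the two widths.
\end{enumerate}
Then, with probability at least $1-\delta$, the output of WCP satisfies
\[
\widehat K=K\qquad\text{and}\qquad
\sum_{i\in(\tau_j,\widehat\tau_j]\cup(\widehat\tau_j,\tau_j]}\frac1{\sigma_i^2}
\le\frac{r^2}{2\kappa^2}\quad\text{for all }j.
\]
\end{theorem}

To recover Theorem~2 of \citet{li2026}, take $r=C\sqrt{\log(N/\delta)}$ for any
constant $C\ge28$. The conditions on $\kappa$ become their two signal-to-noise
conditions with $c=1152C^2$, and the error is $O(\kappa^{-2}\log(N/\delta))$. Since
$K\le N/\Delta_1$, their requirement that $M$ be at least a large multiple of
$N^2\Delta_1^{-2}\log(N/(\delta\Delta_1))$ implies the one in (a). The requirement
on $M$ in (b) is the same as theirs.

Their second part also assumes $\max_i\sigma_i^{-2}=O(\Delta_2)$, which their proof
uses in the form $\max_i\sigma_i^{-2}<\Delta_2/6$. Part (b) has no such condition.
For example, a segment may consist of one long and reliably scored paragraph. The
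minimax lower bound in \citep[Theorem~3]{li2026} is a separate two-point argument,
which we do not revisit.

\textbf{Dependent scores and estimated variances}. Independence enters the proof
only through a tail bound for $Z_i=\epsilon_i/\sigma_i$, namely the case $\Lambda=1$ of
\begin{equation}\label{eq:tail}
\PP\Big(\Big|\sum_ia_iZ_i\Big|>x\Big)\le2e^{-x^2/(4\Lambda^2)}
\qquad\text{for all $x>0$ and all fixed $\bm a$ with $\|\bm a\|_2\le1$.}
\end{equation}
\citet{li2026} derive a bound of this type for bounded, weakly dependent scores in
proving their Theorem~4. Taking it as the hypothesis gives the following result.

\begin{theorem}\label{thm:ext}
Assume \eqref{eq:tail}. Let $\widehat\sigma_1,\dots,\widehat\sigma_N>0$ be
estimators independent of $\bm Y$, let $\rho\in(0,1)$, and put
$\mathcal E=\{\max_i|\widehat\sigma_i^2/\sigma_i^2-1|\le\rho\}$. Suppose that
\[
r\ge28\Lambda\sqrt{\frac{\log(N/\delta)}{1-\rho}},\qquad
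\kappa^2\Delta_2\ge1152(1+\rho)r^2,\qquad M\ge N^2\log(K/\delta).
\]
Then, with probability at least $(1-\delta)\PP(\mathcal E)$, WCP with
$w_i=\widehat\sigma_i^{-2}$ and either width satisfies the conclusion of
Theorem~\ref{thm:wcp}, with the error bound multiplied by $1+\rho$.
\end{theorem}

\section{Conclusion}

The guarantee for WCP follows from a uniform bound on the CUSUM statistics of the
noise and the analysis of variance of three blocks. Treating a second change near
the edge of an interval as noise lets one lemma handle the whole recursion, and it
removes the restriction on the largest weight.

\appendix

\section{Proofs}

\subsection{Assumptions}\label{sec:asp}

Theorems~\ref{thm:vcp} and~\ref{thm:wcp} use the distributional assumptions of
\citet{li2026}:
\begin{enumerate}[label=(\roman*)]
\item $\epsilon_1,\dots,\epsilon_N$ are independent;
\item $\|\epsilon_i\|_{\psi_2}\le\sigma_i$, that is,
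$\EE\exp(\epsilon_i^2/\sigma_i^2)\le2$, for every $i$.
\end{enumerate}

\subsection{Proofs for Theorems~\ref{thm:vcp} and~\ref{thm:wcp}}

Define
\[
\eta=\frac{r^2}{2\kappa^2},\qquad h=\frac{3r^2}{\kappa^2},\qquad
\mathcal A=\big\{W^{\bm\epsilon}(U,V)\le r/8\text{ for all adjacent intervals }U,V\big\}.
\]
Since $\Delta_2\ge\Delta_1/\sigma_{\max}^2$, both (a) and (b) give
$\kappa^2\Delta_2\ge1152r^2$. In particular, $\eta<h<\Delta_2-\eta$.

Call $(u,v]$ \emph{simple} if, whenever two consecutive change points
$\tau_j,\tau_{j+1}$ are inside it, both $d(u,\tau_j)<h$ and $d(\tau_{j+1},v)<h$.
Because $h<\Delta_2$, at most two change points are inside a simple interval.

\begin{lemma}\label{lem:key}
Suppose that $\mathcal A$ holds and $\kappa^2\Delta_2\ge1152r^2$. Let $b$ be a best
split of a simple interval $(u,v]$ that is over threshold. Then some change point
$\tau$ inside $(u,v]$ satisfies
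\[
d(\tau,b)\le\eta<\min\{d(u,\tau),\,d(\tau,v)\}.
\]
\end{lemma}

\begin{proof}
There is a change point inside $(u,v]$, since otherwise all its CUSUM statistics
would be at most $r/8$. Let $\tau$ be one nearest to $b$ in the distance $d$. By
symmetry, assume $\tau\le b$. Put
\[
P=(u,\tau],\qquad Q=(\tau,b],\qquad R=(b,v],
\]
and let $\bm f$ equal $\mu_\tau$ on $P$ and $\mu_{\tau+1}$ on $QR$. We first check
that
\begin{equation}\label{eq:close}
|W^{\bm Y}(U,V)-W^{\bm f}(U,V)|\le r/4
\qquad\text{for each of the four pairs $(U,V)$ in \eqref{eq:anova}.}
\end{equation}
On $\mathcal A$, it suffices to show $W^{\bm\mu-\bm f}(U,V)\le r/8$. We have
$\bm\mu=\bm f$ on $(u,v]$ unless a second change point $\tau'$ is inside. In that
case $|\mu_i-f_i|$ equals $\kappa$ on the end piece $E$ beyond $\tau'$ and vanishes
on the rest of $(u,v]$, and $w(E)<h$. If $\tau'<\tau$, then $E\subseteq P$ and
$w(P)\ge\Delta_2$. If $\tau'>\tau$, the choice of $\tau$ gives $\tau'>b$ and
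$d(b,\tau')\ge\Delta_2/2$, so $E\subseteq R$ and $w(R)\ge\Delta_2/2$. Thus either
$U$ and $V$ both miss $E$, and there is nothing to prove, or one of them, say $U$,
contains $E$ and has weight at least $\Delta_2/2$. Then \eqref{eq:H} gives
\[
W^{\bm\mu-\bm f}(U,V)\le\sqrt{w(U)}\,\frac{\kappa h}{w(U)}
\le\frac{\kappa h}{\sqrt{\Delta_2/2}}\le\frac{3r^2}{24r}=\frac r8,
\]
which proves \eqref{eq:close}.

Apply \eqref{eq:anova} to $\bm f$. Since $W^{\bm f}(Q,R)=0$ and $W^{\bm Y}(PQ,R)>r$,
\[
W^{\bm f}(P,QR)\ge W^{\bm f}(PQ,R)>3r/4 .
\]
By \eqref{eq:H}, $\min\{w(P),w(QR)\}>9r^2/(16\kappa^2)>\eta$. This is the second
inequality of the lemma.

Now apply \eqref{eq:anova} to $\bm Y$. Since $b$ is a best split,
$W^{\bm Y}(PQ,R)\ge W^{\bm Y}(P,QR)$, so
\[
W^{\bm Y}(P,Q)\le W^{\bm Y}(Q,R)\le r/4 .
\]
Hence $W^{\bm f}(P,Q)\le r/2$, and \eqref{eq:H} gives $\min\{w(P),w(Q)\}\le\eta$. As
$w(P)>\eta$, it follows that $d(\tau,b)=w(Q)\le\eta$.
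\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wcp}]
\emph{Step One: the noise.} We recall the standard sub-Gaussian calculation
\citep[Chapter~2]{vershynin2018} to fix constants. For $|t|\le1$, the inequality
$e^x\le x+e^{x^2}$ and Jensen's inequality give $\EE e^{tZ_i}\le2^{t^2}$. For
$|t|>1$, the inequality $tZ_i\le t^2/4+Z_i^2$ gives $\EE e^{tZ_i}\le2e^{t^2/4}$.
Both bounds are at most $e^{t^2}$. Independence and Chernoff's bound now give
\eqref{eq:tail} with $\Lambda=1$.

For nonempty adjacent $U,V$, we can write
$W^{\bm\epsilon}(U,V)=|\sum_ia_i\sqrt{w_i}\,\epsilon_i|$, where
$\|\bm a\|_2^2=H(U,V)\{1/w(U)+1/w(V)\}=1$ and $\sqrt{w_i}\,\epsilon_i=Z_i$. There are
$\binom{N+1}{3}\le N^3/6$ such pairs, so
\[
\PP(\mathcal A^c)\le\tfrac13N^3e^{-r^2/256}\le\delta/2 .
\]
If $K=0$, no interval is over threshold on $\mathcal A$, and we are done. From now
on, let $K\ge1$ and fix data in $\mathcal A$, so that only the draws are random.

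\emph{Step Two: the draws.} Define the \emph{witnesses} of $\tau_j$ as follows.
\begin{itemize}[leftmargin=*]
\item Under (a), they are the intervals $(u,v]$ for which $\tau_j-u$ and $v-\tau_j$
both lie in $[\Delta_1/4,\lceil\Delta_1/2\rceil]$. There are
$(\lceil\Delta_1/2\rceil-\lceil\Delta_1/4\rceil+1)^2\ge\Delta_1^2/16$ of them.
\item Under (b), there is one witness: the smallest interval that has weight at
least $h$ on each side of $\tau_j$.
\end{itemize}
Every witness lies in $(\tau_{j-1},\tau_{j+1}]$ and has weight at least $h$ on each
side of $\tau_j$; under (a) this uses $\Delta_1/(4\sigma_{\max}^2)\ge h$. Its CUSUM
statistic at $\tau_j$ is at least $\kappa\sqrt{h/2}-r/8>r$, so it is over threshold.

Each call draws from at most $N^2/2$ intervals. If its interval contains all $m$
witnesses of $\tau_j$, the probability that it draws none of them is, in both
cases, at most
\[
\exp(-2mM/N^2)\le(\delta/K)^2=:p .
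\]

\emph{Step Three: the recursion.} Consider a call on $(s,e]$ such that
\begin{equation}\label{eq:aligned}
d(s,\tau_k)\le\eta\quad\text{and}\quad d(e,\tau_l)\le\eta
\qquad\text{for some }0\le k<l\le K+1 .
\end{equation}
Call the $n=l-k-1$ change points $\tau_{k+1},\dots,\tau_{l-1}$ \emph{pending}. They
are exactly the change points inside $(s,e]$ at distance more than $\eta$ from both
$s$ and $e$. Lemma~\ref{lem:key} therefore shows that
\begin{equation}\label{eq:pending}
\parbox{0.8\linewidth}{every best split of a simple, over-threshold subinterval of
$(s,e]$ is within distance $\eta$ of a pending change point.}
\end{equation}
We prove the following by induction on $n$: except with probability at most $n^2p$,
the call and its descendants report exactly $n$ points, which in increasing order
are within distance $\eta$ of $\tau_{k+1},\dots,\tau_{l-1}$.

Let $n=0$. Only $\tau_k$ and $\tau_{k+1}$ can be inside $(s,e]$, so every
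subinterval is simple by \eqref{eq:aligned}. By \eqref{eq:pending}, none is over
threshold, and the call stops.

Let $n\ge1$. Every witness of a pending $\tau_j$ lies in $(s,e]$. Indeed, under (a)
we have $|s-\tau_k|\le\sigma_{\max}^2\eta\le\Delta_1/2$, so the integer $\tau_j-s$
is at least $\lceil\Delta_1/2\rceil$. Under (b) we have
$d(s,\tau_j)\ge\Delta_2-\eta>h$. The same bounds hold at the right end. Hence, except
with probability at most $np$, the call draws a witness of every pending change
point. Suppose that it does, and let $I=(u,v]$ be the selected interval.

We claim that $I$ is simple. Otherwise some $\tau_j,\tau_{j+1}$ are inside $I$ with,
by symmetry, $d(u,\tau_j)\ge h$. Since also $d(\tau_j,v)\ge\Delta_2$, the point
$\tau_j$ is pending, so one of its witnesses $J$ was drawn. Under (a),
$|J|\le\Delta_1+1<|I|$. Under (b), $J\subseteq(u,\tau_{j+1}]\subsetneq I$. In both
cases $B(J)<B(I)$, which contradicts the selection of $I$.

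By \eqref{eq:pending}, the reported split $b$ is within distance $\eta$ of a pending
$\tau_j$. The calls on $(s,b]$ and $(b,e]$ then satisfy \eqref{eq:aligned} with index
pairs $(k,j)$ and $(j,l)$. Their numbers of pending points satisfy $n_1+n_2=n-1$.
They use fresh draws, so by induction the conditional probability that either fails
is at most $(n_1^2+n_2^2)p\le(n-1)^2p$. The total failure probability is at most
$np+(n-1)^2p\le n^2p$, which completes the induction.

The first call satisfies \eqref{eq:aligned} with $n=K$, and $K^2p=\delta^2$.
Together with Step One, this shows that the conclusion holds with probability at
least $(1-\delta/2)(1-\delta^2)\ge1-\delta$, where we used
$(1-\delta/2)(1+\delta)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vcp}]
We use the same reduction as \citet{li2026}. Assumption (ii) remains true when every
$\sigma_i$ is replaced by $\sigma_{\max}$. WCP with $w_i=\sigma_{\max}^{-2}$,
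$B(I)=|I|$ and threshold $r$ coincides with VCP with threshold $\sigma_{\max}r$. Now
apply Theorem~\ref{thm:wcp}(a).
\end{proof}

\section{Extension to dependent scores and estimated variances}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Condition on values of the $\widehat\sigma_i$ for which $\mathcal E$ holds. The law
of $\bm Y$ is unchanged, the weights are now fixed, and
$(1+\rho)^{-1}\le w_i\sigma_i^2\le(1-\rho)^{-1}$. In Step One, the coefficients
$a_i\sqrt{w_i}\,\sigma_i$ of the $Z_i$ have Euclidean norm at most $(1-\rho)^{-1/2}$.
So \eqref{eq:tail} gives
\[
\PP(\mathcal A^c)\le\tfrac13N^3\exp\{-(1-\rho)r^2/(256\Lambda^2)\}\le\delta/2 .
\]
Every segment has weight at least $\Delta_2/(1+\rho)\ge1152r^2/\kappa^2$.
Lemma~\ref{lem:key} and Steps Two and Three use the $\sigma_i$ only through the
weights, and the noise only through $\mathcal A$. They therefore apply under (b) with
$\widehat\sigma_i$ in place of $\sigma_i$. With conditional probability at least
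$1-\delta$, we obtain $\widehat K=K$ and $d(\widehat\tau_j,\tau_j)\le\eta$ for all $j$.
The stated bound follows from $\sigma_i^{-2}\le(1+\rho)w_i$.
\end{proof}

\end{document}
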